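\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Poi}{Poi}

\title{Socially Fair Clustering:\\ Nearly Tight Approximability under Symmetric Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Socially Fair Clustering, each of $\ell$ groups pays a weighted sum of the $p$-th powers of its distances to $k$ centers, and the group costs are combined into one objective. We ask how the approximability of the problem depends on the way they are combined. We fix an integer $p\geq 1$ and allow any monotone symmetric norm of the distribution of the group costs. The answer is governed by one number $\rho\in[1,\infty]$: the largest factor by which the norm can grow when the costs are multiplied by an independent Poisson variable of mean one.
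\begin{enumerate}
\item We give a randomized $\bigl((1+\eps)\rho+O_{\eps,p}(1)\bigr)$-approximation. For ordered and Orlicz norms, it opens $k$ centers in polynomial time. For other norms, it needs one of the following: $O_{\eps,p}(\log\ell)$ extra centers, quasi-polynomial time, or an extra $O_{\eps,p}(\log\log\ell)$ term in the ratio.
\item For each fixed norm, with the number of groups part of the input, we show that every ratio below $\rho$ is NP-hard to achieve, even with $O(\log\ell)$ extra centers. This gives a dichotomy for constant-factor approximation.
\item As $q\to\infty$, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio is $(1+o(1))\bigl(\frac{q}{ep\ln q}\bigr)^{1/p}$ for $(p,q)$-Socially Fair Clustering, and $(1+o(1))\frac{q}{e\ln q}$ for its facility location variant with heterogeneous opening costs.
\end{enumerate}
\end{abstract}

\section{Introduction}
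\subsection{Overview}
A clustering of small total cost can still serve part of the population badly. Socially Fair Clustering \citep{ABV,GSV} therefore keeps a separate account for each of $\ell$ groups. We are given a metric space $(X,d)$, candidate centers $F\subseteq X$, an integer $k\geq1$, and weight functions $w_1,\dots,w_\ell:X\to\R_{\geq0}$. A set $C\subseteq F$ of at most $k$ centers has the cost vector
\[
\cost(C)\in\R_{\geq0}^\ell,\qquad \cost_i(C)=\sum_{u\in X}w_i(u)\,d(u,C)^p .
\]
The cases $p=1$ and $p=2$ correspond to $k$-medians and $k$-means.

One must then decide how to compare cost vectors, and this decision is the notion of fairness. The mean of the coordinates gives ordinary clustering, which has constant-factor approximations. The maximum gives the original socially fair objective, which does not. In between lie the $L_r$ norms, the mean over the worst-off $5\%$ of the groups, Gini-type weighted averages, and many others. We would like to know the computational price of each choice.

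To treat all choices together, we identify a non-negative vector with the value of a uniformly random coordinate of it. For a random variable $Y\geq0$, let $Y^\downarrow$ be the non-increasing function on $(0,1)$ that has the same distribution as $Y$.

\begin{definition}\label{def:objective}
A \emph{symmetric objective} is a functional
\[
\|Y\|=\sup_{\omega\in\Omega}\int_0^1\omega(s)\,Y^\downarrow(s)\,ds,
\]
where $\Omega$ is a family of non-increasing functions $\omega:(0,1)\to\R_{\geq0}$ with $\sup_{\omega\in\Omega}\int_0^1\omega=1$. The \emph{$\|\cdot\|$-Clustering} problem is to minimize $\|\cost(C)\|$.
\end{definition}

A symmetric objective is defined for all $\ell$ at once. Up to scaling, every monotone symmetric norm on $\R^\ell$ is the restriction of one: let $\Omega$ consist of the sorted non-negative vectors in the dual unit ball, viewed as step functions. Two subclasses contain all the examples above. The objective is \emph{ordered} if $|\Omega|=1$. It is \emph{Orlicz} if $\|Y\|=\inf\{\lambda>0:\E\,\varphi(Y/\lambda)\leq1\}$ for a convex, strictly increasing $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$. These functionals have the form of Definition~\ref{def:objective}; see \citet[Chapters 2 and 4]{BS}.

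In particular, $(p,q)$-Socially Fair Clustering with $p\leq q<\infty$, or $(p,q)$-Clustering, minimizes $(\sum_i\cost_i(C)^{q/p})^{1/q}$. Up to scaling, this is the $p$-th root of the Orlicz objective with $\varphi(u)=u^{q/p}$.

\subsection{Known results}
The maximum was first studied by \citet{AGGN}. \citet{MV} gave an $e^{O(p)}\log\ell/\log\log\ell$ approximation for it. By a result of \citet{BCMN}, this order of growth is optimal unless NP has subexponential-time algorithms. \citet{CMV} introduced $(p,q)$-Clustering and obtained the ratio $O\bigl((q/\ln(1+q/p))^{1/p}\bigr)$ for $q\geq p$. Their algorithm is the closest one to ours.

Our starting point is the recent paper of \citet{AMS}. They gave a constant-factor approximation for the maximum in time FPT in $\ell$, by closing the surplus centers of a bicriteria solution. They also proved that single-swap local search is an $O(q)$-approximation for $(p,q)$-Clustering. For facility location with group-dependent opening costs, they obtained the ratio $O(q/\log q)$, and hardness $\log^{1-\eps}\ell$ when $p=1$ and $q=\infty$.

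All of these results combine the group costs by an $L_r$ norm, and the tight ones are tight only up to constant factors. For the mean with $p=1$, the exact threshold is $1+2/e$, by \citet{JMS} and a recent preprint of \citet{OAI}.

\subsection{Other related work}
\citet{CS} gave a constant-factor approximation for every symmetric norm of the distances of \emph{individual points}. A symmetric norm of group costs is in general not symmetric in the points, so their result does not apply here. \citet{ABB} handle asymmetric norms in structured metrics, in time FPT in $k$. Ordered objectives over scenarios were studied for other combinatorial problems by \citet{KZ}.

Poisson variables are known to determine the approximability of several problems whose objective is a sum over resources. These include problems with diseconomies of scale \citep{MS}, congestion games \citep{PG}, and concave coverage \citep{DMMS,BFF}. We borrow convex-order arguments and a hardness gadget from this line of work.

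\subsection{Our results}
Throughout, $p$ is a fixed positive integer. We assume that $\ell\geq3$, since replicating all groups does not change the objective. Algorithms access $\|\cdot\|$ through an evaluation oracle. The letter $P$ always denotes a $\Poi(1)$ variable that is independent of everything else. Thus, for a vector $a$, the variable $Pa$ is $P$ times a random coordinate of $a$.

\begin{definition}
The \emph{Poisson ratio} of a symmetric objective is $\rho=\sup_a\|Pa\|/\|a\|\in[1,\infty]$, where $a$ ranges over non-zero, non-negative vectors of all lengths.
\end{definition}

\subsubsection{The Poisson ratio determines approximability}

\begin{theorem}\label{thm:alg}
For every $\eps>0$ and $p$ there is a constant $c=c(\eps,p)$ such that, for every symmetric objective, $\|\cdot\|$-Clustering has randomized algorithms with the following guarantees. Each succeeds with probability at least $1/2$.
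\begin{center}
\begin{tabular}{cllll}
 & objective & ratio & centers & time\\ \hline
\textup{(a)} & ordered or Orlicz & $(1+\eps)\rho+c$ & $k$ & polynomial\\
\textup{(b)} & arbitrary & $(1+\eps)\rho+c\ln\ln\ell$ & $k$ & polynomial\\
\textup{(c)} & arbitrary & $(1+\eps)\rho+c$ & $k+c\ln\ell$ & polynomial\\
\textup{(d)} & arbitrary & $(1+\eps)\rho+c$ & $k$ & $(k+1)^{c\ln\ell}\cdot$ polynomial
\end{tabular}
\end{center}
All ratios are relative to the optimum with $k$ centers. The polynomials depend only on $\eps$ and $p$.
\end{theorem}

The algorithms build a list of solutions without looking at the objective, and use the oracle only to pick the best one. Nevertheless, the leading term $\rho$ is optimal for each objective separately.

\begin{theorem}\label{thm:hard}
Fix a symmetric objective, $p$, and a number $\gamma<\rho$. When $\ell$ is part of the input, it is NP-hard to approximate $\|\cdot\|$-Clustering within a factor $\gamma$. This holds even if the metric is uniform, $F=X$, and the algorithm may open $k+O(\log\ell)$ centers.
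\end{theorem}

Some additive term in Theorem~\ref{thm:alg} is necessary, since the mean has $\rho=1$ and $k$-medians is APX-hard. We do not know whether part (a) extends to all symmetric objectives. By part (d), this cannot be ruled out by an NP-hardness result unless NP has randomized quasi-polynomial algorithms.

\subsubsection{A dichotomy and explicit thresholds}
Let $B_D$ be an independent Bernoulli variable with mean $1/D$. The \emph{dilution number} of an objective is the least integer $D$ such that $\|B_Da\|\leq\frac12\|a\|$ for all non-negative vectors $a$, and $\infty$ if there is no such integer. It measures how much rarer a hardship must become before it is sure to count half as much.

\begin{corollary}\label{cor:dichotomy}
Fix $p$ and a symmetric objective with dilution number $D$.
\begin{enumerate}
\item If $D=\infty$, then $\|\cdot\|$-Clustering is NP-hard to approximate within any constant.
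\item If $D<\infty$, then $\rho=\Theta\bigl(\ln D/\ln\ln(D+2)\bigr)$ and there is a randomized $O_p(\rho)$-approximation. It runs in polynomial time for ordered and Orlicz objectives, and in quasi-polynomial time in general.
\end{enumerate}
An Orlicz objective has $D<\infty$ if and only if $\sup_{u\geq1}\varphi(2u)/\varphi(u)<\infty$.
\end{corollary}

For common objectives, $\rho$ can be computed exactly.

\begin{corollary}\label{cor:examples}
Fix $p$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The infimum of the ratios achievable in randomized polynomial time is
\begin{enumerate}
\item $(1+o(1))\bigl(\frac{q}{ep\ln q}\bigr)^{1/p}$ for $(p,q)$-Clustering, as the constant $q$ tends to $\infty$;
\item $(1+o(1))\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}$ for the mean cost of the worst-off $\delta$ fraction of the groups, as the constant $\delta$ tends to $0$.
\end{enumerate}
\end{corollary}

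The constant $c$ in Theorem~\ref{thm:alg} does not depend on the objective. So the algorithm also applies with $\delta=1/\ell$, where it recovers the bound of \citet{MV} for fixed $p$.

\subsubsection{Socially Fair Facility Location}
In the heterogeneous model of \citet{AMS}, the number of centers is unrestricted and opening $g\in F$ costs group $i$ an amount $f_i(g)\geq0$. The goal is to minimize
\begin{equation}\label{eq:fl}
\Bigl(\sum_{i=1}^\ell\Bigl(\cost_i(C)^{1/p}+\sum_{g\in C}f_i(g)\Bigr)^q\Bigr)^{1/q}.
\end{equation}
The same tools determine the leading constant in their $O(q/\log q)$ bound.

\begin{theorem}\label{thm:fl}
Fix $p\leq q<\infty$ and let $\rho_q=(\E P^q)^{1/q}=(1+o(1))\frac{q}{e\ln q}$. For every $\eps>0$, objective~\eqref{eq:fl} has a randomized polynomial-time $\bigl((1+\eps)\rho_q+O_\eps(1)\bigr)$-approximation. It is NP-hard to approximate within any constant $\gamma<\rho_q$.
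\end{theorem}

\section*{Organization}
Section~\ref{sec:prelim} collects facts about majorization, and Section~\ref{sec:overview} explains the main ideas. We prove Theorem~\ref{thm:alg} in Section~\ref{sec:alg} and Theorem~\ref{thm:hard} in Section~\ref{sec:hard}. The corollaries are derived in Section~\ref{sec:rho}. Section~\ref{sec:fl} treats facility location.

\section{Preliminaries}\label{sec:prelim}
Distances and weights are rational. Inequalities between vectors are coordinatewise. For an integrable $Y\geq0$, a threshold $\tau\geq0$ and $s\in(0,1]$, let $h_Y(\tau)=\E(Y-\tau)_+$ and
\begin{equation}\label{eq:top}
T_s(Y)=\int_0^sY^\downarrow=\min_{\tau\geq0}\bigl(s\tau+h_Y(\tau)\bigr)=\max\{\E[\theta Y]:0\leq\theta\leq1,\ \E\theta\leq s\}.
\end{equation}
The quantity $T_s(Y)$ is monotone, homogeneous and subadditive in $Y$. It is concave and non-decreasing in $s$.

We write $Y\preceq Y'$ if $h_Y(\tau)\leq h_{Y'}(\tau)$ for all $\tau\geq0$. This is the increasing convex order \citep[Section 4.A]{SS}. It is equivalent to $T_s(Y)\leq T_s(Y')$ for all $s$. Since $h_Y$ is linear in the distribution of $Y$, the order is preserved by mixtures and by multiplying both sides by an independent non-negative variable. By Jensen's inequality, every conditional expectation of $Y$ is $\preceq Y$.

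For each $\omega$ as in Definition~\ref{def:objective}, there is a measure $\nu_\omega$ on $(0,1]$, of total mass $\sup\omega$, such that
\begin{equation}\label{eq:layers}
\int_0^1\omega\,Y^\downarrow=\int T_s(Y)\,d\nu_\omega(s)\quad\text{for all }Y.
\end{equation}
Hence, for $\alpha,\beta\geq0$,
\begin{equation}\label{eq:dominance}
T_s(Y)\leq\alpha T_s(Y')+\beta T_s(Y'')\ \text{ for all }s\quad\Longrightarrow\quad\|Y\|\leq\alpha\|Y'\|+\beta\|Y''\|.
\end{equation}
In particular, $\|\cdot\|$ is subadditive and respects $\preceq$.

If $Z$ is a \emph{random} vector, then $T_s(Z)$ and $\|Z\|$ are random numbers, computed from each outcome of $Z$. We write $\overline Z$ for the scalar random variable obtained by drawing $Z$ and then drawing a uniform coordinate. The minimum formula in~\eqref{eq:top} gives
\begin{equation}\label{eq:mixture}
\E\,T_s(Z)\leq T_s(\overline Z).
\end{equation}

\begin{claim}\label{claim:jensen}
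If $U,U_1,\dots,U_n$ are identically distributed and $\phi$ is convex, then $\E\,\phi(U_1+\dots+U_n)\leq\E\,\phi(nU)$.
\end{claim}
\begin{proof}
Take expectations in $\phi(U_1+\dots+U_n)\leq\frac1n\sum_j\phi(nU_j)$.
\end{proof}

We use two published inequalities for independent $\{0,1\}$-valued variables $\xi_1,\dots,\xi_n$.

\begin{claim}[\citealp{Harris}]\label{claim:harris}
If the events $\mathcal E_0,\dots,\mathcal E_m$ are decreasing in $\xi$, then $\Pr[\bigcap_j\mathcal E_j]\geq\prod_j\Pr[\mathcal E_j]$.
\end{claim}

\begin{claim}[{\citealp[Theorem 6.12]{BLM}}]\label{claim:selfbounding}
Let $V=V(\xi)\geq0$, and let $V_j$ be the value of $V$ after $\xi_j$ is set to $0$. Suppose that $0\leq V-V_j\leq1$ and $\sum_j(V-V_j)\leq V$ always hold. Then $\ln\E\, e^{\lambda(V-\E V)}\leq(e^\lambda-\lambda-1)\,\E V$ for all $\lambda\geq0$.
\end{claim}

\section{Proof Overview}\label{sec:overview}
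\subsection{The algorithm (Section~\ref{sec:alg})}
Like \citet{CMV} and \citet{AMS}, we find a constant-factor solution with $k+t$ centers and then remove $t$ of them. From the former we take the use of round-or-cut to impose constraints on the filtered solution. From the latter we take a red--blue coloring that protects the centers receiving reassigned points. Three more ideas are needed.

\paragraph{Constant factors in the rate are almost free.}
We remove centers by local moves, sampled independently. The resulting cost of a group is at most a compound Poisson variable. Doubling the \emph{size} of its jumps would double the ratio. Multiplying their \emph{rate} by a constant costs much less, because a Poisson variable with any constant mean is stochastically at most $(1+\eps)P+O(1)$. So we may lose constant factors in the number of moves, but each move must be charged to the optimum with a loss of only $1+O(\eps)$.

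\paragraph{Merges.}
The usual move closes a center and sends its points to the nearest other center. It cannot be charged this precisely. If two centers are at distance $2$, the optimum may serve both from their midpoint, and then the move overpays by a factor $2^p$. We add a second move, which replaces two centers by one new center. Any solution with $k$ centers then pays almost exactly for $t/2$ disjoint moves. We actually need $t$ moves, but this factor $2$ only affects the rate.

\paragraph{All quantiles at once.}
Our relaxation has constraints for every threshold $\tau$, so it controls $\E\,T_s$ for every $s$. This is enough for ordered and Orlicz objectives. A general objective requires $O(\log\ell)$ bounds on $T_s$ to hold in the same outcome. These are decreasing events, so they hold together with probability $\ell^{-O(1)}$ by Harris's inequality. Once $t$ exceeds a multiple of $\log\ell$, this is larger than the probability of sampling too few moves. For smaller $t$, we keep the extra centers or remove them by enumeration.

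\subsection{Hardness (Section~\ref{sec:hard})}
In a uniform metric, choosing centers amounts to choosing the points that pay. We use Label Cover to make it hard to tell whether every group can be charged exactly once, or whether the number of charges is always at least as spread out as $P$. Taking a product with a vector $a$ turns these two cases into the cost distributions $a$ and $Pa$.

\section{Approximation algorithm for symmetric objectives}\label{sec:alg}
Fix a rational $\eps\in(0,1/10]$. We prove Theorem~\ref{thm:alg} with $1+O_p(\eps)$ in place of $1+\eps$, which is enough. The constants $c_0,c_1,c_2$ depend only on $\eps$ and $p$. Let $C^*$ be an optimal solution, $z^*=\cost(C^*)$ and $\OPT=\|z^*\|$.

\subsection{Guessing the optimal cost profile}
Let $m=\lceil\log_{1+\eps}\ell\rceil$, and let $s_j=(1+\eps)^{-j}$ for $0\leq j\leq m$. The next two statements are standard in minimum-norm optimization; compare \citet{CS}.

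\begin{claim}\label{claim:grid}
Let $z\in\R^\ell_{\geq0}$, and let $G:[0,1]\to\R_{\geq0}$ be concave and non-decreasing. If $T_{s_j}(z)\leq G(s_j)$ for all $j$, then $T_s(z)\leq(1+\eps)G(s)$ for all $s$.
\end{claim}
\begin{proof}
The ratio $G(s)/s$ is non-increasing. If $s_{j+1}\leq s\leq s_j$, then $T_s(z)\leq G(s_j)\leq(1+\eps)G(s)$. If $s\leq s_m$, then $T_s(z)=(s/s_m)T_{s_m}(z)\leq G(s)$, because $s_m\leq1/\ell$.
\end{proof}

\begin{lemma}\label{lem:guess}
In polynomial time, we can list vectors $b\in\R_{\geq0}^\ell$, one of which satisfies $z^*\preceq b\preceq(1+\eps)^4z^*$.
\end{lemma}
\begin{proof}
We put $0$ in the list, so assume $z^*\neq0$. Let $n_j=\lfloor\log_{1+\eps}T_{s_j}(z^*)\rfloor$. There are polynomially many possibilities for $n_0$. By concavity, $n_j-n_{j+1}\in\{0,1\}$. Since $2^m=\ell^{O(1/\eps)}$, we can try all such sequences. For each one, we look for a sorted vector $b'\geq0$ with $(1+\eps)^{n_j}\leq T_{s_j}(b')\leq(1+\eps)^{n_j+1}$ for all $j$. This is a linear program, and it is feasible for the correct sequence. In that case, Claim~\ref{claim:grid} gives $z^*\preceq(1+\eps)^2b'$ and $b'\preceq(1+\eps)^2z^*$. We list $b=(1+\eps)^2b'$.
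\end{proof}

The algorithm is run for every $b$ in the list, discards the runs that fail, and returns the best solution found. From now on, $b$ is the vector promised by Lemma~\ref{lem:guess}.

\subsection{Drops and merges}
Consider any set $S\subseteq X$ of size $k+t$ with $t\geq1$. We call its elements \emph{anchors}. For $a\in S$, let $\pi(a)$ be a nearest other anchor, and define
\[
R_a=d(a,\pi(a)),\qquad I_a=\{u\in X:d(u,a)\leq\eps^2R_a\}.
\]
Every point of $I_a$ has $a$ as its unique nearest anchor, so the sets $I_a$ are disjoint.

\begin{definition}
A \emph{move} $\sigma$ involves one or two anchors and gives each of them a length $\lambda_\sigma(a)$.
\begin{itemize}
\item A \emph{drop} involves one anchor $a$, and $\lambda_\sigma(a)=R_a$.
\item A \emph{merge} involves two anchors and a point $g\in F$. For both anchors $a$, we set $\lambda_\sigma(a)=d(a,g)$ and require that $\eps R_a\leq\lambda_\sigma(a)\leq R_a$.
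\end{itemize}
We write $a\in\sigma$ if $\sigma$ involves $a$. Two moves are \emph{disjoint} if they share no anchor. The \emph{price} of $\sigma$ is the vector $v_\sigma\in\R^\ell_{\geq0}$ with coordinates
\[
v_{\sigma,i}=(1-2\eps)^p\sum_{a\in\sigma}\ \sum_{u\in I_a}w_i(u)\,\lambda_\sigma(a)^p.
\]
\end{definition}

\begin{lemma}\label{lem:moves}
For every such $S$, there is a set $M^*$ of at least $t/2$ pairwise disjoint moves such that
\begin{itemize}
\item $\sum_{\sigma\in M^*}v_\sigma\leq z^*$, and
\item $d(a,C^*)\geq\eps R_a$ whenever $a\in\sigma\in M^*$.
\end{itemize}
\end{lemma}
\begin{proof}
Call an anchor $a$ \emph{far} if $d(a,C^*)\geq(1-\eps)R_a$. Let $t'$ be the number of far anchors, and put their drops in $M^*$. Split the other anchors into at most $k$ classes according to their nearest center $g\in C^*$. Pair up the anchors in each class, leaving at most one unpaired, and put the merge of each pair at $g$ in $M^*$. The number of moves is at least $t'+(k+t-t'-k)/2\geq t/2$.

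We check that these merges are legal. Let $a,a'$ be a pair in the class of $g$. Neither is far, so $d(a,g)\leq R_a$ and $d(a',g)\leq(1-\eps)R_{a'}\leq(1-\eps)d(a,a')$. Therefore
\[
d(a,C^*)=d(a,g)\geq d(a,a')-d(a',g)\geq\eps\,d(a,a')\geq\eps R_a.
\]
The same holds for $a'$. This also proves the second item, which is clear for far anchors.

Now let $a\in\sigma\in M^*$ and $u\in I_a$. For both kinds of moves, $d(a,C^*)\geq(1-\eps)\lambda_\sigma(a)$ and $d(u,a)\leq\eps^2R_a\leq\eps\lambda_\sigma(a)$. Thus $d(u,C^*)\geq(1-2\eps)\lambda_\sigma(a)$. The first item follows because the moves are disjoint and so are the sets $I_a$.
\end{proof}

\subsection{The relaxation}
The relaxation has one variable $A_u$ for each $u\in X$, with intended value $d(u,C^*)^p$. Let $WA$ be the vector with coordinates $\sum_uw_i(u)A_u$. We require
\begin{equation}\label{eq:base}
A_u\geq d(u,F)^p\quad\text{for all }u\in X,\qquad\qquad WA\preceq b.
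\end{equation}
For a set $S$ of size $k+t>k$, let $L(S,A)$ be the following system. It has a variable $x_\sigma\geq0$ for each move $\sigma$ whose price satisfies $v_\sigma\preceq b$.
\begin{align}
\textstyle\sum_\sigma x_\sigma&\geq t/2,\label{eq:count}\\
\textstyle(\eps R_a)^p\sum_{\sigma\ni a}x_\sigma&\leq A_a&&\text{for all }a\in S,\label{eq:degree}\\
\textstyle\sum_\sigma x_\sigma v_\sigma&\preceq b,\label{eq:mean}\\
\textstyle\sum_\sigma x_\sigma h_{v_\sigma}(\tau)&\leq h_b(\tau)&&\text{for all }\tau\geq0.\label{eq:jumps}
\end{align}
The function $h_b$ is linear between consecutive elements of $\{0,b_1,\dots,b_\ell\}$ and vanishes beyond the largest one. The functions compared with it in~\eqref{eq:base}, \eqref{eq:mean} and~\eqref{eq:jumps} are convex and non-increasing. So it suffices to impose these constraints at $\ell+1$ thresholds. With auxiliary variables for the positive parts, they become linear systems of polynomial size.

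Given $A$, we choose anchors by the filtering of \citet{CGTS}. Let $r_u=A_u^{1/p}$ and $\Lambda=32/\eps$. Scan the points in non-decreasing order of $r_u$, and select $u$ if it is at distance more than $\Lambda r_u$ from all points selected before. The resulting set $S(A)$ satisfies
\begin{equation}\label{eq:filter}
d(u,S(A))\leq\Lambda r_u\ \text{ for }u\in X,\qquad d(a,a')>\Lambda\max(r_a,r_{a'})\ \text{ for distinct }a,a'\in S(A).
\end{equation}

\begin{lemma}\label{lem:roundorcut}
In polynomial time, we can find a vector $A$ that satisfies~\eqref{eq:base} and for which either $|S(A)|\leq k$ or $L(S(A),A)$ is feasible.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the set of vectors $A$ that satisfy~\eqref{eq:base} and make $L(S,A)$ feasible for \emph{every} $S$ with $|S|>k$. For fixed $S$, the system is jointly linear in $A$ and its own variables. Hence $\mathcal K$ is a polyhedron described by inequalities of polynomial bit length.

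The vector $A_u=d(u,C^*)^p$ lies in $\mathcal K$. Indeed, it satisfies~\eqref{eq:base}. Given $S$, let $x$ be the indicator of the set $M^*$ from Lemma~\ref{lem:moves}. Each of its moves has $v_\sigma\leq z^*\preceq b$. Constraints~\eqref{eq:count}--\eqref{eq:mean} follow directly from the lemma. Constraint~\eqref{eq:jumps} follows because $y\mapsto(y-\tau)_+$ is superadditive on $\R_{\geq0}$.

Run the ellipsoid method for the non-emptiness of $\mathcal K$ \citep[Section 6.4]{GLS}. If a queried point $A$ is as in the lemma, stop. Otherwise, either \eqref{eq:base} fails or $L(S(A),A)$ is infeasible. In both cases, a basic Farkas certificate gives a violated inequality that is valid for $\mathcal K$, and its bit length is polynomial independently of $A$. Since $\mathcal K\neq\emptyset$, the method stops within polynomially many steps.
\end{proof}

\subsection{Rounding}
Fix $A$ from Lemma~\ref{lem:roundorcut} and let $S=S(A)$. Let $g_a$ be a point of $F$ nearest to $a$, and let $C_0=\{g_a:a\in S\}$. If $a$ is an anchor nearest to $u$, then
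\begin{equation}\label{eq:unmoved}
d(u,g_a)\leq2d(u,a)+d(u,F)\leq(2\Lambda+1)r_u.
\end{equation}
So $\cost(C_0)\leq c_0WA$, where $c_0=(3\Lambda/\eps^2)^p$, and $\|\cost(C_0)\|\leq c_0\|b\|$. If $|S|\leq k$, we output $C_0$. Assume from now on that $|S|=k+t>k$, and fix a solution $x$ of $L(S,A)$.

Call a set $M$ of moves \emph{compatible} if its moves are pairwise disjoint and, whenever $M$ drops $a$, no move of $M$ involves $\pi(a)$. For such $M$, let $C(M)$ consist of the points $g$ of its merges and the points $g_a$ of the anchors that it does not involve. Then $|C(M)|\leq k+t-|M|$.

\begin{lemma}\label{lem:cost}
If $M$ is compatible, then $\cost(C(M))\leq c_0WA+\bigl(\frac{1+2\eps}{1-2\eps}\bigr)^p\sum_{\sigma\in M}v_\sigma$.
\end{lemma}
\begin{proof}
First, $d(a,C(M))\leq(1+\eps)\lambda_\sigma(a)$ whenever $a\in\sigma\in M$. This is clear for a merge. For a drop, $g_{\pi(a)}$ is open, and $d(a,g_{\pi(a)})\leq R_a+r_{\pi(a)}\leq(1+1/\Lambda)R_a$ by~\eqref{eq:base} and~\eqref{eq:filter}.

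Now take $u\in X$ and an anchor $a$ nearest to it. If $M$ does not involve $a$, then $d(u,C(M))^p\leq c_0A_u$ by~\eqref{eq:unmoved}. Suppose that $a\in\sigma\in M$. If $u\notin I_a$, then $R_a<d(u,a)/\eps^2$, so
\[
d(u,C(M))\leq d(u,a)+2R_a\leq3\Lambda r_u/\eps^2,
\]
and again $d(u,C(M))^p\leq c_0A_u$. If $u\in I_a$, then
\[
d(u,C(M))\leq\eps^2R_a+(1+\eps)\lambda_\sigma(a)\leq(1+2\eps)\lambda_\sigma(a).
\]
Summing the $p$-th powers with weights $w_i(u)$ proves the lemma.
\end{proof}

We choose $M$ in two steps.

\paragraph{Coloring.}
Color the anchors red and blue. A merge \emph{survives} if both of its anchors are red. The drop of $a$ \emph{survives} if $a$ is red and $\pi(a)$ is blue. Any set of pairwise disjoint surviving moves is compatible. Under a uniformly random coloring, each move survives with probability $1/4$. By the method of conditional expectations, we find a coloring whose surviving moves have total $x$-value at least $t/8$. We set $x_\sigma=0$ for all other moves. This preserves~\eqref{eq:degree}--\eqref{eq:jumps}.

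\paragraph{Sampling.}
Let $K=\lceil64\ln(4/\eps)\rceil$. Give each move $\sigma$ an independent Poisson clock of rate $x_\sigma$, and run the clocks for time $K$. Start with $M=\emptyset$. Whenever a clock rings, add its move to $M$ if it is disjoint from all moves in $M$. (This process can be simulated in polynomial time with exponentially small error, which we ignore.) Let $\xi_\sigma$ indicate that the clock of $\sigma$ rang at least once, and let
\[
Z=\sum_\sigma\xi_\sigma v_\sigma.
\]
The variables $\xi_\sigma$ are independent. By Lemma~\ref{lem:cost},
\begin{equation}\label{eq:total}
\|\cost(C(M))\|\leq c_0\|b\|+(1+O_p(\eps))\|Z\|.
\end{equation}

\begin{lemma}\label{lem:enough}
$\Pr[\,|M|<t\,]\leq(\eps/4)^t$.
\end{lemma}
\begin{proof}
By~\eqref{eq:degree} and~\eqref{eq:filter}, every anchor $a$ has $\sum_{\sigma\ni a}x_\sigma\leq(r_a/(\eps R_a))^p\leq1/32$. While $|M|<t$, the set $M$ involves fewer than $2t$ anchors. So the moves disjoint from $M$ have total rate at least $t/8-2t/32=t/16$. Therefore, with $N\sim\Poi(Kt/16)$,
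\[
\Pr[\,|M|<t\,]\leq\Pr[N<t]\leq e^t\,\E e^{-N}\leq e^{t-Kt/32}\leq e^{-Kt/64}\leq(\eps/4)^t.\qedhere
\]
\end{proof}

\subsection{Comparison with a single Poisson variable}
The next lemma bounds the sampled prices, and it is the source of the Poisson ratio. It is a relative of the decoupling inequality of \citet{MS}. It needs only the constraints~\eqref{eq:mean} and~\eqref{eq:jumps}, and the rate $K$ affects only the lower-order term.

\begin{lemma}\label{lem:poisson}
Let $K>0$. Suppose that vectors $v_\sigma\in\R_{\geq0}^\ell$ and numbers $x_\sigma\geq0$ satisfy~\eqref{eq:mean} and~\eqref{eq:jumps}. Let $Y=\sum_\sigma N_\sigma v_\sigma$, where the $N_\sigma\sim\Poi(Kx_\sigma)$ are independent. Then there is a constant $c_1$, depending only on $K$ and $\eps$, such that for all $s$,
\[
T_s(\overline Y)\leq G(s):=(1+\eps)^2\,T_s(Pb)+c_1T_s(b).
\]
\end{lemma}
\begin{proof}
Let $\mu=\sum_\sigma x_\sigma v_\sigma$, and let $Q\sim\Poi(K/\eps)$ be independent of everything else. Call $\sigma$ \emph{large} for group $i$ if $v_{\sigma,i}>\eps\mu_i$, and \emph{small} otherwise. Write $Y_i=Y_i'+Y_i''$, where $Y_i'$ collects the large terms and $Y_i''$ the small ones.

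\emph{Large terms.} The moves that are large for $i$ have total $x$-value at most $1/\eps$. So there is a random variable $U^{(i)}$ that picks each such $\sigma$ with probability $\eps x_\sigma$ and then equals $v_{\sigma,i}$, and that equals $0$ with the remaining probability. By Poisson splitting, $Y_i'$ is distributed as the sum of $Q$ independent copies of $U^{(i)}$. Conditioning on $Q$ and applying Claim~\ref{claim:jensen}, we get $Y_i'\preceq QU^{(i)}$. Let $U$ be $U^{(i)}$ for a uniformly random $i$. By~\eqref{eq:jumps},
\[
h_U(\tau)\leq\eps\sum_\sigma x_\sigma h_{v_\sigma}(\tau)\leq h_b(\tau).
\]
Hence $\overline{Y'}\preceq QU\preceq Qb$.

\emph{Small terms.} We claim that $Y_i''\preceq\eps\mu_iQ$. If $\mu_i=0$, both sides vanish. Otherwise, for each small $\sigma$, keep each of its $N_\sigma$ occurrences independently with probability $v_{\sigma,i}/(\eps\mu_i)\leq1$. The total number $N$ of kept occurrences is Poisson with mean at most $K/\eps$. Moreover, $Y_i''=\E[\eps\mu_iN\mid(N_\sigma)_\sigma]$, which proves the claim. By~\eqref{eq:mean}, $\overline{Y''}\preceq\eps Q\mu\preceq\eps Qb$.

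Since $T_s$ is subadditive, the two parts give $T_s(\overline Y)\leq(1+\eps)T_s(Qb)$.

\emph{Replacing $Q$ by $P$.} We have $\Pr[Q\geq j]\leq(K/\eps)^j/j!$ and $\Pr[P>n]\geq1/(e\,(n+1)!)$. So, as $n\to\infty$,
\[
\ln\Pr[Q>(1+\eps)n]\leq-(1+\eps)n\ln n+O_{K,\eps}(n),\qquad\ln\Pr[P>n]\geq-n\ln n-O(n).
\]
Thus $\Pr[Q>(1+\eps)n]\leq\Pr[P>n]$ for all but finitely many $n$. For a large enough $c_2=c_2(K,\eps)$, it follows that
\[
\Pr[Q>(1+\eps)n+c_2]\leq\Pr[P>n]\quad\text{for all integers }n\geq0.
\]
This says that $Q$ is stochastically dominated by $(1+\eps)P+c_2$. Therefore $T_s(Qb)\leq(1+\eps)T_s(Pb)+c_2T_s(b)$, and the lemma holds with $c_1=2c_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
We may assume that $\rho<\infty$. We may also assume that $b\neq0$, since $\OPT=0$ only if the points of positive weight can all be made centers. Apply Lemma~\ref{lem:poisson} with $N_\sigma$ equal to the number of rings of the clock of $\sigma$. Then $Z\leq Y$, so~\eqref{eq:mixture} and~\eqref{eq:dominance} give
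\begin{equation}\label{eq:expect}
\E\,T_s(Z)\leq T_s(\overline Z)\leq G(s)\quad\text{for all }s,\qquad\qquad\|\overline Z\|\leq H:=\bigl((1+\eps)^2\rho+c_1\bigr)\|b\|.
\end{equation}
Recall that $\|b\|\leq(1+\eps)^4\OPT$. By~\eqref{eq:total}, an outcome with $|M|\geq t$ and $\|Z\|\leq(1+\eps)^2H$ gives at most $k$ centers and the ratio $(1+O_p(\eps))\rho+O_{\eps,p}(1)$. We call such an outcome \emph{good}. The sampling step can be repeated, so it suffices to succeed with inverse polynomial probability.

\paragraph{Part (a).}
For an ordered objective, \eqref{eq:layers} and~\eqref{eq:expect} give $\E\|Z\|\leq H$. By Markov's inequality, $\|Z\|\leq(1+\eps)H$ with probability at least $\eps/(1+\eps)\geq\eps/2$.

For an Orlicz objective, \eqref{eq:expect} gives $\E\bigl[\frac1\ell\sum_i\varphi(Z_i/H)\bigr]\leq1$. So $\frac1\ell\sum_i\varphi(Z_i/H)\leq1+\eps$ with probability at least $\eps/2$. Since $\varphi$ is convex and $\varphi(0)=0$, this implies $\|Z\|\leq(1+\eps)H$.

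In both cases, Lemma~\ref{lem:enough} shows that the outcome is good with probability at least $\eps/4$.

\paragraph{Part (b).}
Fix $s$ and let $V=T_s(Z)/T_s(b)$. By the maximum formula in~\eqref{eq:top}, $V=\max_\theta\sum_\sigma\xi_\sigma\alpha_{\theta,\sigma}$, where $0\leq\alpha_{\theta,\sigma}\leq T_s(v_\sigma)/T_s(b)\leq1$. The last inequality holds because $L(S,A)$ uses only moves with $v_\sigma\preceq b$. If $\theta$ attains the maximum, then setting $\xi_\sigma$ to $0$ lowers $V$ by at most $\xi_\sigma\alpha_{\theta,\sigma}$. So Claim~\ref{claim:selfbounding} applies. Taking $\lambda=\eps$ and using $e^\eps-\eps-1\leq\eps^2$, we get
\[
\Pr[V\geq(1+\eps)\E V+y]\leq e^{-\eps y}.
\]
Let $y=\eps^{-1}\ln(4(m+1))=O_\eps(\ln\ln\ell)$. By a union bound and Lemma~\ref{lem:enough}, with probability at least $1/2$ we have $|M|\geq t$ and
\[
T_{s_j}(Z)\leq(1+\eps)G(s_j)+yT_{s_j}(b)\quad\text{for all }j.
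\]
Then $\|Z\|\leq(1+\eps)^2H+2y\|b\|$ by Claim~\ref{claim:grid} and~\eqref{eq:dominance}. Now~\eqref{eq:total} gives the stated ratio.

\paragraph{Part (c).}
If $t\leq m$, we output $C_0$. It has at most $k+m$ centers and value at most $c_0\|b\|$.

Suppose that $t\geq m+1$. Let $\mathcal E_j$ be the event that $T_{s_j}(Z)\leq(1+\eps)G(s_j)$. It is decreasing in $\xi$, and it has probability at least $\eps/2$ by~\eqref{eq:expect} and Markov's inequality. By Claim~\ref{claim:harris} and Lemma~\ref{lem:enough},
\[
\Pr\bigl[\mathcal E_0\cap\dots\cap\mathcal E_m\text{ and }|M|\geq t\bigr]\geq(\eps/2)^{m+1}-(\eps/4)^{m+1}\geq\tfrac12(\eps/2)^{m+1}=\ell^{-O_\eps(1)}.
\]
On this event, Claim~\ref{claim:grid} gives $T_s(Z)\leq(1+\eps)^2G(s)$ for all $s$. So the outcome is good by~\eqref{eq:dominance}.

\paragraph{Part (d).}
Part (c) exceeds $k$ centers only when $t\leq m$ and $|C_0|>k$. In this case, we try all $k$-element subsets of $C_0$. There are at most $\binom{k+t}{t}\leq(k+1)^m$ of them. One of them, $C$, contains a nearest point of $C_0$ to each center of $C^*$. By the triangle inequality, $d(u,C)\leq d(u,C_0)+2d(u,C^*)$ for all $u$. Hence $\|\cost(C)\|\leq3^p(c_0\|b\|+\OPT)=O_{\eps,p}(\OPT)$. \qed

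\section{Hardness of approximation}\label{sec:hard}
We reduce from a form of Label Cover that goes back to \citet{Feige}. An instance is a regular $\Delta$-uniform hypergraph $(V,E)$ with a map $\pi_{J,v}:\Sigma\to\Sigma'$ for each $J\in E$ and $v\in J$. Under a labeling $\alpha:V\to\Sigma$, the \emph{projections} at $J$ are the $\Delta$ values $\pi_{J,v}(\alpha(v))$ with $v\in J$.

\begin{theorem}[{see \citealp[Proposition 3.2]{BFF}}]\label{thm:lc}
For every $\Delta\geq2$ and $\delta>0$, there is a constant size of $\Sigma'$ for which it is NP-hard to distinguish the following cases.
\begin{itemize}
\item YES: under some labeling, the projections at every hyperedge are all equal.
\item NO: under every labeling, at most a $\delta$ fraction of the hyperedges have two equal projections.
\end{itemize}
\end{theorem}

We use Feige's partition gadget. The analysis follows \citet{DMMS} and \citet{BFF}, except that we need it for all thresholds in one instance. The \emph{load vector} of a collection of subsets of $U$ records how many of them contain each element of $U$.

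\begin{lemma}\label{lem:sets}
For every $\eta\in(0,1)$, the following problem is NP-hard. The input is an indexed family of subsets of a set $U$. The family is divided into $n$ classes of at least two sets each, and $|U|=O_\eta(n^2)$. The task is to distinguish two cases.
\begin{itemize}
\item YES: one can choose one set from each class so that the chosen sets partition $U$.
\item NO: the load vector $y$ of every subfamily of at least $(1-\eta)n$ sets satisfies $h_y(\tau)\geq h_P(\tau)-2\eta$ for all $\tau\geq0$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $\tau_0\geq1$ with $h_P(\tau_0)\leq\eta$. Let $\beta=\eta/(4\tau_0)$, $\Delta=\lceil2/\eta\rceil$ and $\delta=\beta^3/\Delta^2$. Take an instance from Theorem~\ref{thm:lc}, and let $n=|V|$. By duplicating a label and taking disjoint copies of the instance, we may assume that $|\Sigma|\geq2$ and $|E|\leq n^2$. Order the vertices of each hyperedge.

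Let $U$ consist of all pairs $(J,\chi)$ with $J\in E$ and $\chi:\Sigma'\to[\Delta]$. The class of a vertex $v$ contains, for each $\alpha\in\Sigma$, the set
\[
\Gamma_{v,\alpha}=\{(J,\chi): v\in J\text{ and }\chi(\pi_{J,v}(\alpha))\text{ is the position of $v$ in }J\}.
\]
By regularity, each set has size $|U|/n$. In the YES case, the sets $\Gamma_{v,\alpha(v)}$ of the promised labeling partition $U$.

Consider the NO case, and first suppose that exactly $n$ sets are chosen. Then $\E y=1=\E P$. We show that $h_y(\tau)\geq h_P(\tau)-\eta$. This is trivial for $\tau>\tau_0$, so fix $\tau\leq\tau_0$. Let $\psi(\lambda)=\E\min(\Poi(\lambda),\tau)$. We must show that
\begin{equation}\label{eq:goal}
\E\min(y,\tau)\leq\psi(1)+\eta.
\end{equation}
The function $\psi$ is concave, because $\psi''$ is the expectation of a second difference of $\min(\cdot,\tau)$.

Let $n_J$ be the number of chosen pairs $(v,\alpha)$ with $v\in J$. The average of $n_J$ over $J$ is $\Delta$. Call $J$ \emph{crowded} if $n_J>\Delta/\beta$. At most a $\beta$ fraction of the hyperedges are crowded. Call $J$ \emph{colliding} if it is not crowded and two chosen pairs on distinct vertices of $J$ have the same projection. Now label each vertex by a uniformly random one of its chosen labels, or arbitrarily if it has none. Each colliding hyperedge gets two equal projections with probability at least $(\beta/\Delta)^2$. So at most a $\delta\Delta^2/\beta^2=\beta$ fraction of the hyperedges are colliding.

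Let $J$ be neither crowded nor colliding. For $\alpha'\in\Sigma'$, let $m_{\alpha'}$ be the number of chosen pairs that project to $\alpha'$ at $J$. These pairs all have the same vertex. So, for a uniformly random $\chi$, the load of $(J,\chi)$ is $\sum_{\alpha'}m_{\alpha'}\zeta_{\alpha'}$, where the $\zeta_{\alpha'}$ are independent Bernoulli variables of mean $1/\Delta$. Replace each term in turn by a sum of $m_{\alpha'}$ fresh independent copies of $\zeta_{\alpha'}$. By Claim~\ref{claim:jensen}, this cannot decrease the expectation of a concave function of the load. Next, a Bernoulli variable $\zeta$ and a Poisson variable $N$, both of mean $1/\Delta$, can be coupled so that $\E(\zeta-N)_+=1/\Delta-1+e^{-1/\Delta}\leq1/\Delta^2$. Therefore
\[
\E_\chi\min(y_{J,\chi},\tau)\leq\E\min\bigl(\mathrm{Bin}(n_J,1/\Delta),\tau\bigr)\leq\psi(n_J/\Delta)+n_J/\Delta^2.
\]
For the other hyperedges, the left side is at most $\tau_0$ and the right side is non-negative. Averaging over $J$ and using the concavity of $\psi$, we get $\E\min(y,\tau)\leq\psi(1)+1/\Delta+2\beta\tau_0$. This implies~\eqref{eq:goal}.

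Finally, choosing more than $n$ sets only increases $h_y$. Removing at most $\eta n$ sets lowers $\E y$, and hence $h_y(\tau)$, by at most $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Since $\gamma<\rho$, there are a vector $a$ and a function $\omega\in\Omega$ with $\int\omega\,(Pa)^\downarrow>\gamma\|a\|$. By monotone convergence, this remains true for $\omega'=\min(\omega,\kappa)$ if the constant $\kappa$ is large enough. Choose $\eta\in(0,1)$ so small that
\begin{equation}\label{eq:gap}
\int_0^1\omega'\,(Pa)^\downarrow-2\eta\kappa\,\E a>\gamma\|a\|.
\end{equation}

Take an instance from Lemma~\ref{lem:sets}. Let $X=F$ be its family of sets, with all pairwise distances equal to $1$, and let $k=|X|-n$. Create a group $(u,i)$ for each $u\in U$ and each coordinate $i$ of $a$. This group gives weight $a_i$ to the sets that contain $u$, and weight $0$ to the others. If $y$ is the load vector of $X\setminus C$, then $\cost_{(u,i)}(C)=y_ua_i$. Thus $\cost(C)$ is distributed as the independent product $ya$.

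In the YES case, some solution has $y\equiv1$, so $\OPT\leq\|a\|$. In the NO case, let $C$ be any solution with at most $k+\eta n$ centers. Conditioning on the coordinate of $a$, we get
\[
h_{ya}(\tau)=\E_i\bigl[a_i\,h_y(\tau/a_i)\bigr]\geq h_{Pa}(\tau)-2\eta\,\E a,
\]
where the terms with $a_i=0$ are read as $0$. By~\eqref{eq:top}, $T_s(ya)\geq T_s(Pa)-2\eta\,\E a$ for all $s$. Integrate this against $\nu_{\omega'}$, which has mass at most $\kappa$. By~\eqref{eq:layers} and~\eqref{eq:gap},
\[
\|\cost(C)\|\geq\int_0^1\omega'\,(ya)^\downarrow>\gamma\|a\|.
\]
The vector $a$ and the number $\eta$ are constants. So the reduction takes polynomial time and $\ell=O(n^2)$. In particular, an allowance of $O(\log\ell)$ extra centers is less than $\eta n$ for large $n$.
\end{proof}

\section{Estimating the Poisson ratio}\label{sec:rho}
\begin{lemma}\label{lem:dilution}
Let $D$ be the dilution number of a symmetric objective. If $D=\infty$, then $\rho=\infty$. Otherwise, $(j_0-2)/2\leq\rho\leq2j_0$, where $j_0$ is the least positive integer with $j_0!\geq D$.
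\end{lemma}
\begin{proof}
We use the bounds $1/(e\,j!)\leq\Pr[P\geq j]\leq1/j!$.

Let $j\geq2$ satisfy $(j+1)!<D$. Then some vector $a$ has $\|B_{(j+1)!}\,a\|>\|a\|/2$. Since $\Pr[P\geq j]\geq1/(j+1)!$, we get
\[
\|Pa\|\geq j\,\|\mathbf 1[P\geq j]\,a\|>j\|a\|/2.
\]
If $D=\infty$, this holds for all $j\geq2$. If $D<\infty$ and $j_0\geq4$, it holds for $j=j_0-2$. If $j_0\leq3$, the lower bound follows from $\rho\geq1$.

For the upper bound, note that $B_Da$ is again distributed as a vector, namely $a$ padded with zeros. So $\|B_{D^i}a\|\leq2^{-i}\|a\|$ for all $i\geq0$. Also, $j!\geq(j_0!)^{\lfloor j/j_0\rfloor}\geq D^{\lfloor j/j_0\rfloor}$. By subadditivity and monotone convergence,
\[
\|Pa\|\leq\sum_{j\geq1}\|\mathbf 1[P\geq j]\,a\|\leq\sum_{j\geq1}2^{-\lfloor j/j_0\rfloor}\|a\|\leq2j_0\|a\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
The two items follow from Lemma~\ref{lem:dilution}, the bound $\rho\geq1$, and Theorems~\ref{thm:alg} and~\ref{thm:hard}.

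An Orlicz objective has $\|B_n\|=1/\varphi^{-1}(n)$. If $D<\infty$, then $\varphi^{-1}(Dn)\geq2\varphi^{-1}(n)$ for all integers $n\geq1$. Taking $n=\lceil\varphi(u)\rceil$ gives $\varphi(2u)\leq2D\varphi(u)$ for $u\geq1$. Conversely, suppose that $\varphi(2u)\leq\kappa\varphi(u)$ for $u\geq1$. Then $\varphi(2u)\leq\kappa(1+\varphi(u))$ for all $u\geq0$. If $\|a\|=1$, it follows that $\E\,\varphi(2B_na)\leq2\kappa/n$. So $D\leq\lceil2\kappa\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
By Theorems~\ref{thm:alg}(a) and~\ref{thm:hard}, the best ratio for an ordered or Orlicz objective is $(1+o(1))\rho$ as $\rho\to\infty$. It remains to compute $\rho$.

For the $L_r$ norm, independence gives $\rho=(\E P^r)^{1/r}$. This is increasing in $r$, and $\E P^r$ is the $r$-th Bell number when $r$ is an integer. The asymptotics of the Bell numbers give $\rho=(1+o(1))\,r/(e\ln r)$. Set $r=q/p$ and take the $p$-th root.

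The second objective is $T_\delta(Y)/\delta$, which is ordered. Let $\tau$ attain the minimum in~\eqref{eq:top} for $T_\delta(a)$. Since $Pa\leq\tau P+P(a-\tau)_+$ and $T_\delta(P)\geq\delta$,
\[
T_\delta(Pa)\leq\tau T_\delta(P)+h_a(\tau)\leq\frac{T_\delta(P)}{\delta}\,T_\delta(a).
\]
Equality holds for constant $a$. So $\rho=T_\delta(P)/\delta$. By the bounds on $\Pr[P\geq j]$ above, this equals $(1+o(1))\ln(1/\delta)/\ln\ln(1/\delta)$.
\end{proof}

\section{Socially fair facility location}\label{sec:fl}
We keep the rounding procedure of \citet[Section 6]{AMS}. We strengthen their relaxation and use Lemma~\ref{lem:poisson} in place of Rosenthal's inequality. The lower bound is essentially that of \citet{PG} for congestion games.

\begin{proof}[Proof of Theorem~\ref{thm:fl}]
Divide~\eqref{eq:fl} by $\ell^{1/q}$, so that the outer norm is the $L_q$ objective $\|\cdot\|$. Let $C^*$ be optimal, with value $\OPT$. Guess $b$ as in Lemma~\ref{lem:guess}, now for the vector $z^*=\sum_{g\in C^*}f(g)$.

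\emph{Relaxation.} We use variables $0\leq x_{ug}\leq y_g\leq1$ with $\sum_gx_{ug}=1$, and write $A_u=\sum_gx_{ug}d(u,g)^p$. We impose~\eqref{eq:mean} and~\eqref{eq:jumps} on the numbers $y_g$ and the vectors $f(g)$. We minimize the $L_{q/p}$ norm of $WA$, which is convex. The solution $C^*$ is feasible. So, solving the program within a factor $2$, we get $\|(WA)^{1/p}\|\leq2\OPT$, where the root is taken coordinatewise.

\emph{Rounding.} By Markov's inequality, the ball $\{g\in F:d(u,g)^p\leq2A_u\}$ has $y$-value at least $1/2$. Select pairwise disjoint balls greedily, in non-decreasing order of $A_u$. In each selected ball, independently open one facility with probability proportional to $y_g$. Then $g$ is opened with probability $y'_g\leq2y_g$. Every point $u$ has an open facility within distance $3(2A_u)^{1/p}$. So the vector of connection costs has norm at most $12\OPT$.

\emph{Opening costs.} Let $Z$ be the vector of opening costs. Fix a group $i$ and a selected ball, and let $N_g\sim\Poi(y_g')$ be independent for $g$ in this ball. A convex function $\phi$ with $\phi(0)=0$ is superadditive on $\R_{\geq0}$, so
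\[
\E\,\phi\Bigl(\sum_gN_gf_i(g)\Bigr)\geq\sum_gy'_g\,\phi(f_i(g)).
\]
Apply this to $\phi(x)=(z+x-\tau)_+-(z-\tau)_+$, where $z$ is the contribution of the other balls. It shows that replacing the one facility of the ball by these Poisson samples cannot decrease $h_{Z_i}(\tau)$. Doing so for every ball and then raising the rates to $2y_g$, we get $\overline Z\preceq\overline Y$, where $Y$ is the vector of Lemma~\ref{lem:poisson} with $K=2$. Hence $\|\overline Z\|\leq((1+\eps)^2\rho_q+c_1)\|b\|$. Since $\E\|Z\|^q=\|\overline Z\|^q$, we have $\|Z\|\leq(1+\eps)\|\overline Z\|$ with probability at least $\eps/2$. Repetition, the triangle inequality and a rescaling of $\eps$ give the stated ratio.

\emph{Hardness.} Fix $\gamma'$ with $\gamma<\gamma'<\rho_q$. For the $L_q$ objective, the proof of Theorem~\ref{thm:hard} works with $a\equiv1$. It gives an $\eta$ such that, in the NO case of Lemma~\ref{lem:sets}, any $n$ sets have a load vector of norm greater than $\gamma'$. Let the groups be the elements of $U$. Make each set a facility whose opening cost is its indicator vector. Add one client per class, with weight $1$ in every group, and give the facilities weight $0$. Place the client and the facilities of a class at mutual distance $\zeta/n$, for a small constant $\zeta>0$. Place distinct classes at distance $\rho_q$.

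In the YES case, $\OPT\leq1+\zeta$. In the NO case, a solution either opens no facility in some class and has value at least $\rho_q$, or opens at least $n$ facilities and has value greater than $\gamma'$. It remains to choose $\zeta$ with $\gamma(1+\zeta)<\gamma'$.
\end{proof}

\end{document}
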